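# Whom to follow, revisited: A one-clock proof of the randomized greedy bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

To select followees on an online social network with $n$ users, Zhao, Lui, Towsley and Guan proposed a greedy algorithm that inspects only a fresh uniform sample of $s$ users in each round. Their main theorem says that, for a non-decreasing submodular reward with $F(\emptyset)=0$ and a cardinality budget, the expected reward is at least $1-e^{-s/n}$ times the optimum. We give a short, self-contained proof. It reveals the samples one membership question at a time and tracks a single potential, with no recurrence to solve and no binomial estimates. The proof also covers the algorithm's rule of halting when a sample offers no gain. Under that rule the usual round-by-round recurrence can fail.

*Keywords:* Followee selection; Submodularity; Randomized greedy; Potential function

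## 1. Introduction

A user of an online social network (OSN) can follow only a limited number of accounts, and would like those accounts to report important information cascades early. Zhao et al. [1] modelled this task as maximizing a non-decreasing submodular reward under a budget. The classical greedy algorithm (GA) examines all $n$ users in every round, which a third party with limited access to the OSN cannot afford. Their randomized greedy algorithm (RG) examines only $s$ uniformly sampled users. It follows the best of them, or halts if none of them adds any reward.

The main result of [1], Theorem 1 there, states that RG obtains in expectation a fraction $1-e^{-\lambda}$ of the optimal reward, for some $\lambda\geqslant s/n$. Since this fraction increases with $\lambda$, the statement is equivalent to the bound with $\lambda=s/n$.

The original proof, like later analyses of similar algorithms, estimates the expected gain of each round and then solves a recurrence. This approach requires every round to be played. However, RG may halt far from the optimum after one unlucky sample, and the recurrence is then false in general.

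In this work, we prove the theorem for RG as it is printed in [1]. We ask of the optimal nodes, one at a time, whether they were sampled, and we let a clock advance by the fraction of the remaining gap that each node would close. Two observations finish the proof: the gap decays at rate at least $s/n$ on this clock, and the clock reaches 1 unless the gap has already vanished.

Section 2 reviews earlier proofs, and Section 3 defines the problem. Section 4 explains why we avoid the recurrence. The whole proof is in Section 5, which depends only on the definitions. Section 6 treats other samplers, and Section 7 concludes.

## 2. Related work

Nemhauser et al. [2] proved the factor $1-1/e$ for GA, which is the case $s=n$. Their key inequality bounds the gap to the optimum by the sum of the gains of the optimal nodes. We use it too, and derive it as Ineq. (3). Zhao et al. [1] take expectations of the terms in this inequality, split the possible samples into two classes for each optimal node, condition on the class, and solve the resulting recurrence.

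Mirzasoleiman et al. [3] analysed *stochastic greedy*, which is RG without the halting rule. Buchbinder et al. [4] prove the same accuracy and query bounds and describe them as folklore. The proof in [3], reviewed by Sakaue [5], estimates the probability that the sample meets the optimal set, applies a symmetry argument, and solves a recurrence. For an optimal set of size $K$, it gives the exponent $1-e^{-sK/n}$, which is much better than $s/n$ when $K$ is large and $s/n$ is small. Hassidim and Singer [6] treat general greedy procedures whose gain in each round is approximately maximal in expectation. These analyses concern algorithms that play all their rounds. Section 4 shows that the bound of [3] does not hold for RG.

The tools in our proof are familiar. Revealing a random sample only when a greedy order reaches each element is the principle of deferred decisions, used for subsampled greedy by Feldman et al. [7]. Stopped martingales are used for submodular probing by Adamczyk et al. [8], and compensating a decaying quantity by an exponential factor is standard in probability. Our contribution is the choice of clock, which we have not seen used for this algorithm.

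## 3. Problem definition

### 3.1. Terminology and notations

Let $V$ be a set of $n$ nodes. The reward function $F:2^V\to\mathbb{R}_{\geqslant 0}$ is non-decreasing, satisfies $F(\emptyset)=0$, and is *submodular*:

$$F(A)+F(A')\geqslant F(A\cup A')+F(A\cap A')\qquad\text{for all }A,A'\subseteq V.$$

The *gain* of a node $z$ is $\delta_z(S)\triangleq F(S\cup\{z\})-F(S)$. Taking $A'=S\cup\{z\}$ above shows that $\delta_z(A)\leqslant\delta_z(S)$ whenever $S\subseteq A$ and $z\notin A$.

Given a budget $B<n$, let $OPT$ maximize $F$ among sets of at most $B$ nodes, and let $K=|OPT|\leqslant B$.

### 3.2. The randomized greedy algorithm (RG)

Fix a sample size $1\leqslant s\leqslant n$.

**Algorithm 1** (RG [1]). Start from $S=\emptyset$. While $|S|<B$, play the following round.

1. Draw a fresh, uniformly random set $X$ of $s$ nodes from $V\setminus S$ (all of $V\setminus S$ if fewer than $s$ remain).
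2. Find a node $x\in X$ of largest gain $\delta_x(S)$, breaking ties arbitrarily.
3. If $\delta_x(S)>0$, add $x$ to $S$. Otherwise, halt.

We write $S_k$ for the set held after $k$ rounds, or for the final set if RG has halted earlier. The *gap* of the current set $S$ is $D\triangleq F(OPT)-F(S)$. It is non-negative and never increases during a run.

## 4. Motivation for replacing rounds by a clock

The proof in [1] passes through the recurrence

$$\mathbb{E}[F(S_k)-F(S_{k-1})]\geqslant\frac{\lambda}{K}\bigl(F(OPT)-\mathbb{E}[F(S_{k-1})]\bigr). \tag{1}$$

If every round is played, Ineq. (1) holds with $\lambda=s/n$ for a quick reason: the best optimal node would close at least $1/K$ of the gap, and it is sampled with probability at least $\lambda$. But a run that has halted contributes nothing to the left side and still contributes its gap to the right side.

**Example 1.** Let $F(S)=|S\cap O|$ for a set $O$ of $K=B$ nodes, so that $OPT=O$. In the cascade model of [1], each user in $O$ starts one cascade that nobody else joins. Take $s=1$. Then RG reads $V$ in uniformly random order and halts at the first node outside $O$.

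For $n=4$ and $K=k=2$, the left side of (1) is $\frac24\cdot\frac13=\frac16$. For any $\lambda\geqslant\frac14$, the right side is at least $\frac18\left(2-\frac12\right)=\frac3{16}$. Hence (1) fails.

For general $n$ and $K$, a node of $O$ is selected exactly when it precedes all $n-K$ nodes outside $O$. Therefore

$$\mathbb{E}[F(S_B)]=\frac{F(OPT)}{n-K+1}. \tag{2}$$

For fixed $K\geqslant2$ and $n\to\infty$, this ratio is asymptotic to $1/n$, whereas the stochastic greedy bound is asymptotic to $K/n$. So that bound cannot be transferred to RG.

The remedy is to measure how much gain has been put at stake, instead of how many rounds have been played. RG halts only after missing *every* useful optimal node, and those nodes together are worth the whole gap.

## 5. Analysing the randomized greedy algorithm

**Theorem 1** (*Solution quality of RG* [1, Theorem 1]). *Let $F$ be non-decreasing and submodular with $F(\emptyset)=0$. Suppose that RG uses fresh uniform samples of size $s$, and let $\lambda=s/n$. Then*

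$$\mathbb{E}[F(S_B)]\geqslant\mathbb{E}[F(S_K)]\geqslant\bigl(1-e^{-\lambda}\bigr)F(OPT).$$

**Proof.** The first inequality holds because $S_K\subseteq S_B$. For the second, add the nodes of $OPT$ to the current set $S$ one at a time. Each node $z$ contributes at most $\delta_z(S)$, so

$$D\leqslant F(S\cup OPT)-F(S)\leqslant\sum_{z\in OPT}\delta_z(S). \tag{3}$$

We watch RG with a clock $T$ that starts at 0. In each round, go through the nodes $z\in OPT$ of positive gain, largest gain first. For each one, *advance $T$ by $\delta_z(S)/D$ and ask whether $z\in X$*. At the first "yes", let RG complete the round, and move to the next round. Stop watching as soon as $D=0$, or all answers in a round are "no", or $K$ rounds are complete.

*No question increases $De^{\lambda T}$ in expectation.* Given the earlier rounds and answers, $X$ is a uniform sample from the nodes not yet ruled out. Thus the answer is "yes" with probability at least $s/n=\lambda$. In that case RG adds a node of gain at least $\delta=\delta_z(S)$, while a "no" leaves $D$ unchanged. The conditional expectation of the new value of $De^{\lambda T}$ is therefore at most

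$$(D-\lambda\delta)\,e^{\lambda\delta/D}\,e^{\lambda T}\leqslant De^{\lambda T},$$

since $1-x\leqslant e^{-x}$. There are at most $K^2$ questions, so $\mathbb{E}[De^{\lambda T}]$ at the end is at most its initial value $F(OPT)$.

*At the end, $D=0$ or $T\geqslant1$.* By (3), a round in which all answers are "no" advances $T$ by at least 1. Also by (3), the first question of any round advances $T$ by at least $1/K$, so $K$ complete rounds advance it by at least 1.

The gap cannot grow after we stop watching. Hence the final values of $D$ and $T$ satisfy

$$F(OPT)-\mathbb{E}[F(S_K)]\leqslant\mathbb{E}[D]\leqslant e^{-\lambda}\,\mathbb{E}[De^{\lambda T}]\leqslant e^{-\lambda}F(OPT).\qquad\square$$

The proof never looks beyond a round in which all answers are "no". It therefore applies unchanged if the halting rule is removed and all $B$ rounds are played.

With the halting rule, the exponent $s/n$ cannot be replaced in general by $cs/n$ for any constant $c>1$. Indeed, the ratio in Eq. (2) is less than $1-e^{-c/n}$ when $K$ is fixed and $n$ is large.

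## 6. Benefiting from other samplers

Zhao et al. interpret their theorem as advice to sample optimal nodes with higher probability. Our proof uses the sampler only to bound the probability of a "yes", so it gives a precise form of this advice. Here an empty sample counts as offering no gain.

**Corollary 1** (*General samplers*). *Let $F$ be as in Theorem 1, and let $\lambda\in[0,1]$. Suppose that in every round, for all $z\in OPT\setminus S$ and $A\subseteq OPT\setminus\{z\}$,*

$$P(z\in X\mid\text{earlier rounds},\ X\cap A=\emptyset)\geqslant\lambda \tag{4}$$

*whenever the conditioning event has positive probability. Then the conclusion of Theorem 1 holds with this $\lambda$.*

**Proof.** Let $A$ be the set of nodes already answered "no" in the current round. By (4), the next answer is "yes" with probability at least $\lambda$. The rest of the proof is unchanged. $\square$

Uniform samples of size $s$ from all of $V$, which is how [1, Theorem 1] words its assumption, satisfy (4) with $\lambda=s/n$. If each round instead includes every node $v$ independently with probability $\pi_v$, for instance an increasing function of its degree, then (4) holds with $\lambda=\min_{z\in OPT}\pi_z$.

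The conditioning on $X\cap A=\emptyset$ cannot simply be dropped.

**Example 2.** Take the reward of Example 1 with $n=2K$ and $K\geqslant3$. In each round, let a fair coin decide whether $X=O$ or $X=V\setminus O$. Every node is sampled with probability $1/2$. Yet RG halts the first time that $X=V\setminus O$, so

$$\mathbb{E}[F(S_B)]=\sum_{k=1}^{K}2^{-k}<1<\bigl(1-e^{-1/2}\bigr)K.$$

Thus, when the halting rule is present, the bound does not follow from the inclusion probabilities of single nodes alone.

## 7. Summary and discussion

We have proved the main theorem of [1] from Ineq. (3), the inequality $1-x\leqslant e^{-x}$, and one potential. The sample classes of [1], the hitting probability and symmetry argument of [3], and the recurrence common to both are not needed. Randomness enters only through the probability of a "yes". Submodularity enters only to show that the clock reaches 1.

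For the variant that never halts, the quick derivation of Ineq. (1) recalled in Section 4 is already very short, and we do not claim to shorten it. It amounts to asking only the first question of each round. Examples 1 and 2 show that it does not prove the theorem for RG itself. Asking the remaining questions does, and we know of no earlier proof that covers the halting rule.

One limitation is that Condition (4) has to be checked for each sampler. We have not established it, with a useful $\lambda$, for the random walk samplers or the single reused batch in the experiments of [1].
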